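# Blend or Vanish: How Recursive Training Entangles the Modes of an Ideal Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models trained on their own output lose modes. In a histogram the modes die out, whereas in a variational autoencoder (VAE) they have been seen to blend. Which modes blend, which vanish, and where does the model end up?

We answer this for an ideal VAE, with unrestricted encoder and decoder, exact optimisation, and squared-error loss of fixed scale $\sigma$. Each generation trains only on $M$ decoder outputs of its predecessor. The data are a fixed finite set, or a fixed mixture of separated bounded modes, in general position. We let $\sigma\to0$ and $M\to\infty$ with $\sigma\sqrt{2\log M}\to h$, where $h$ must exceed the width of the modes unless they are points.

We prove that the generations carry out centroid-linkage hierarchical clustering up to height $h$. A merger at distance $\ell<h$ takes $(1+o(1))\frac{\sigma^2}{2\ell^2}e^{\ell^2/2\sigma^2}$ generations, whatever the weights of the two modes. If $h$ is not a merger height, the model then collapses to the centroid of one remaining cluster, chosen with probability equal to its mass. In each critical window the final output can be a random blend, whose law we identify using the Wright–Fisher diffusion.

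## 1 Introduction

When a generative model stops producing some kind of content, that content may have been dropped, or it may have been averaged into something else. In the first case the remaining outputs are still real examples. In the second the model produces things that were never in the data.

Both appear in the paper of Shumailov et al. [1] that introduced *model collapse*. They show that a recursively resampled histogram ends at a single point, distributed according to the original data. Their VAE behaves differently: its outputs become mixtures of different digits and move towards the mean. They make this entanglement of modes part of the definition of late model collapse, but their mathematical models do not describe it.

We ask what decides between the two outcomes. For an ideal VAE with small $\sigma$, there is a race. Two modes at distance $\ell$ need about $e^{\ell^2/2\sigma^2}$ generations to merge, and resampling needs about $M$ generations to remove one of them. Collapse to a random data point and collapse to the mean turn out to be the leaves and the root of one clustering tree. The sample size sets the height at which that tree is cut.

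Section 2 reviews related work and Section 3 defines the process. Section 4 states and proves the results, and Section 5 works through two examples. For ideal VAEs and separated modes in general position, in the limit described above, our contributions are the following:

- We determine the order, location and asymptotically exact duration of every merger before the clustering reaches height $h$.
- We identify $\sigma\sqrt{2\log M}$ as the distance that separates entanglement from extinction.
- We find the limiting law of the final output, including in the critical windows.

## 2 Related work

Two lines of work are closest to ours. To our knowledge, neither treats the competition between merging and extinction.

### 2.1 Theory of model collapse

Variance collapse for a single Gaussian is studied in [2, 3], and the sample growth that prevents parameter drift in [1, 4]. Seddik et al. [5] and Suresh et al. [6] give rates for discrete distributions, where symbols disappear but cannot move. The latter also prove variance collapse for a symmetric two-component mixture on the line, under approximate maximum likelihood. Khelifa et al. [7] find the limit of recursively trained diffusion models with early stopping and fresh data. There the error also persists with infinite samples, but it acts by Gaussian smoothing.

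### 2.2 Optimal autoencoders and clustering dynamics

One generation of our process is a classical problem. It is the nonparametric maximum likelihood estimate of a mixing distribution [8], and also the optimal reproduction law of rate–distortion theory [9]. Rezende and Viola [10] connect optimal VAEs to this kind of clustering. The optimality conditions we use come from this literature, and our hyperbolic tangent bound is a form of Birkhoff's contraction estimate [11]. Deterministic annealing [12] obtains a hierarchy by varying $\sigma$ on fixed data. Here $\sigma$ is the same in every generation and the data change.

Closest-pair merging on exponential time scales is known for self-attention, a relative of blurring mean shift [13]. Geshkovski et al. [14] follow successive mergers in a simplified model, and Bruno et al. [15] follow the unmodified dynamics until just before the first merger. The qualitative picture of successive mergers is theirs. Their particles have fixed masses and obey explicit differential equations. Our update is the solution of an optimisation over measures, moves mass between modes, and is followed by resampling.

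## 3 What is mode entanglement?

A VAE [16] with decoder $\psi$, encoder $e$ and standard Gaussian prior $P_Z$ is trained on a distribution $p$ on $\mathbb R^d$ by minimising

$$\int\Big[\int\frac{|x-\psi(z)|^2}{2\sigma^2}\,e(dz|x)+\mathrm{KL}\big(e(\cdot|x)\,\|\,P_Z\big)\Big]p(dx).$$

We call it *ideal* if the minimum is taken over all measurable decoders and all encoder kernels. Put $\kappa(r)=e^{-r^2/2\sigma^2}$, and let $q$ be the law of the output $\psi(Z)$ for $Z\sim P_Z$. Every law $q$ arises from some decoder. Minimising over $e$ by the Gibbs variational principle shows that an ideal VAE chooses $q$ to maximise

$$\int\log f_q(x)\,p(dx),\qquad f_q(x)=\int\kappa(|x-y|)\,q(dy).\tag{1}$$

Let $p$ have compact support. Projecting $q$ onto the convex hull of that support can only increase (1), so a maximiser exists by compactness. We fix any measurable rule for choosing one.

**Definition 3.1 (Recursive ideal VAE).** Start from compactly supported data $p_0$. Let $\hat p_n$ be the empirical law of $M$ independent samples from $p_n$, with $\hat p_n=p_n$ if $M=\infty$. Let $p_{n+1}$ maximise (1) for $p=\hat p_n$.

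The next training set thus consists of decoded Gaussian latents with no observation noise added. This is how we read the VAE experiment of [1].

### 3.1 Causes of mode loss

Resampling can miss a mode, which causes *extinction*. Fitting makes every output an average of training points, which causes *entanglement*. The next lemma bounds this averaging from both sides.

**Lemma 3.2.** Let $q$ maximise (1). For $y\in\operatorname{supp}q$ define $\pi_y(dx)=\kappa(|x-y|)\,p(dx)/f_q(x)$.

(a) $\pi_y$ is a probability measure with mean $y$, and $\int\pi_y\,q(dy)=p$.

(b) For every closed convex set $C$, $\ \pi_y(C)\le\kappa(\operatorname{dist}(y,C))$.

(c) Suppose $p(S)>0$ and $\operatorname{diam}S\le u$, and let $m_y(S)$ be the mean of $\pi_y$ conditioned on $S$. For $y,y'\in\operatorname{supp}q$,

$$|m_y(S)-m_{y'}(S)|\le u\tanh\frac{u|y-y'|}{4\sigma^2}.$$

*Proof.* Let $G(y)=\int\kappa(|x-y|)\,p(dx)/f_q(x)$. Differentiating (1) in the direction $\delta_y-q$ gives $G\le1$ everywhere. Since $G$ is smooth and $\int G\,dq=1$, we have $G=1$ and $\nabla G=0$ on $\operatorname{supp}q$. With Fubini's theorem, this is (a).

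Let $y^*$ be the point of $C$ nearest to $y$. For $x\in C$ we have $|x-y|^2\ge|x-y^*|^2+|y-y^*|^2$. Hence $\pi_y(C)\le\kappa(|y-y^*|)G(y^*)$, which gives (b).

In (c), the density ratio of the two conditioned laws is proportional to $e^{\langle x,y-y'\rangle/\sigma^2}$. It therefore lies in an interval $[\alpha,\beta]\ni1$ with $\log(\beta/\alpha)\le u|y-y'|/\sigma^2$. We may assume $\alpha<\beta$. By convexity of $r\mapsto(r-1)_+$, the total variation distance is at most

$$\frac{(1-\alpha)(\beta-1)}{\beta-\alpha}\le\frac{(\sqrt\beta-\sqrt\alpha)^2}{\beta-\alpha}=\tanh\Big(\frac14\log\frac\beta\alpha\Big).$$

The means differ by at most $u$ times this distance. ∎

By (a), every $p_n$ is supported in the convex hull of $\operatorname{supp}p_0$. We denote the diameter of this hull by $D$ and place the origin in it.

By (c), successive support diameters satisfy $u'\le u\tanh(uu'/4\sigma^2)$. They decrease geometrically, and $u\le\sigma$ forces $u'=0$. So the process ends at a point mass $\delta_{X_*}$, and we call $X_*$ the *final output*.

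### 3.2 The two limiting processes

Entanglement will be described by **centroid linkage**. Given a finitely supported measure, this replaces the two closest atoms by one atom at their centre of mass, carrying their total mass. Their distance is the *height* of the merger. We write $\operatorname{Link}_h(\mu)$ for the result of repeating this for as long as the closest pair is at distance at most $h$.

Extinction will be described by the **Wright–Fisher diffusion** $W(s)$ on the probability simplex, with generator

$$A=\tfrac12\sum_{i,j}w_i(\delta_{ij}-w_j)\,\partial_i\partial_j .$$

Its law at time $s>0$, started from $w$, is known [17]. Let $L_s$ be the death process that starts at infinity and jumps from $n$ to $n-1$ at rate $\binom n2$. Draw $L_s$ independent labels from $w$. Given the label counts, $W(s)$ is Dirichlet with these counts as parameters, a zero count giving a zero coordinate. We use three consequences.

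- **(W1)** Given which coordinates are positive, $W(s)$ has a density on the corresponding face.
- **(W2)** For each set $I$ of labels, $\mathbb P(\sum_{i\in I}W_i(s)=0)$ is continuous in $s>0$.
- **(W3)** $\mathbb P(W_i(s)=1)\to w_i$ as $s\to\infty$.

Accordingly, $W(\infty)$ denotes the random vertex that equals vertex $i$ with probability $w_i$.

## 4 Theoretical analysis

Let $p_0=\sum_{i=1}^kw_i\nu_i$, with $k\ge2$, positive weights $w_i$ and compactly supported probability measures $\nu_i$. Let $\mu_0$ put mass $w_i$ at the mean of $\nu_i$. Let $\mu_1,\dots,\mu_{k-1}$ be the successive stages of centroid linkage from $\mu_0$, with heights $\ell_1,\dots,\ell_{k-1}$. The heights need not increase.

**Assumptions:**

1. *Separated modes.* The largest diameter $\rho$ of the convex hulls of the supports of the $\nu_i$ is less than the smallest distance between two of these hulls.
2. *General position.* In each $\mu_j$ the pairwise distances between atoms are distinct. The heights $\ell_j$ are distinct.
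3. *The limit.* The data $p_0$ are fixed, $\sigma\to0$, $M=M(\sigma)\to\infty$, and $\sigma\sqrt{2\log M}\to h\in[0,\infty]$. The value $M=\infty$ is allowed. If $\rho>0$, we require $h>\rho$.

Every finite data set satisfies Assumption 1 with $\rho=0$. For given weights, Assumption 2 excludes only the zeros of finitely many nonzero polynomials in the means.

Let $J\le k-1$ be the largest index such that $\ell_1,\dots,\ell_J<h$, and put

$$\tau(\ell)=\frac{\sigma^2}{2\ell^2}\,e^{\ell^2/2\sigma^2}.$$

We say that $p$ is *$\varepsilon$-close* to an atomic measure if $p$ is supported on the $\varepsilon$-balls around the atoms, and gives each ball the mass of its atom to within $\varepsilon$.

**Theorem 4.1 (Entanglement).** Under Assumptions 1–3 there are random generations $T_0\le\dots\le T_J$ such that, for every small $\varepsilon>0$, the following hold with probability tending to one.

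(i) $T_0\le\varepsilon\tau(\ell_1)$, and $p_{T_j}$ is $\varepsilon$-close to $\mu_j$ for $0\le j\le J$.

(ii) For $1\le j\le J$, $\ |T_j-T_{j-1}-\tau(\ell_j)|\le\varepsilon\tau(\ell_j)$.

(iii) For $1\le j\le J$, $p_n$ is $\varepsilon$-close to $\mu_{j-1}$ whenever $0\le n-T_{j-1}\le(1-\varepsilon)\tau(\ell_j)$.

**Theorem 4.2 (The final output).** Under Assumptions 1–3:

(i) If $J=k-1$ or $h<\ell_{J+1}$, the law of $X_*$ converges weakly to $\mu_J$.

(ii) Suppose $h=\ell_{J+1}$ and $\tau(h)/M\to t\in[0,\infty]$. Let $c_1,\dots,c_m$ be the atoms of $\mu_J$, and start $W$ from their masses. Then the law of $X_*$ converges weakly to

$$\mathbb E\Big[\operatorname{Link}_h\Big(\sum_{i=1}^mW_i(t)\,\delta_{c_i}\Big)\Big].$$

In case (ii), the weights drift for time $t$, the clustering resumes with the new weights, and one resulting cluster is drawn according to its mass.

The difficulty is that modes can become arbitrarily light, and the optimiser can create new atoms. We therefore control supports by estimates that do not involve the weights.

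Throughout, $\sigma$ is small enough. A quantity is *negligible* if it is $O(e^{-c/\sigma^2})$ for some fixed $c>0$. The error terms in Lemmas 4.3–4.5 are uniform over generations and over the samples drawn.

### 4.1 Separated modes

Suppose $\operatorname{supp}p_n$ is split into at most $k$ compact *islands* $S_i$, some possibly empty. The *gap* $g_{ij}$ is the distance between the convex hulls of two nonempty islands. For a group $I$ of labels, write $S_I=\bigcup_{i\in I}S_i$ and define its *leak*

$$\lambda_I=e^{D\sigma}\sum_{i\in I,\ j\notin I}\kappa(g_{ij}),$$

omitting empty islands. For a measure $p$ carried by the current islands, let $Z_I(p)=\int_{S_I}(1,x)\,p(dx)$. This records the mass and first moment of the group. A set is *tight* if it is empty or has diameter at most $\sigma^3$.

**Lemma 4.3 (One generation).** Suppose all gaps are at least a fixed $\eta>0$. Then every point of $\operatorname{supp}p_{n+1}$ is within $\sigma^3$ of exactly one hull $\operatorname{conv}S_i$. This defines the new islands $S_i'$. For every group $I$:

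(a) $S_I'$ lies within $D\lambda_I$ of $\operatorname{conv}S_I$.

(b) The diameters $u$ of $S_I$ and $u'$ of $S_I'$ satisfy

$$u'\le u-\frac{2u\kappa(u)}{e^{D\sigma}+\kappa(u)}+2D\lambda_I.$$

If $u\le\sigma$, then $S_I'$ is tight.

(c) $|Z_I(p_{n+1})-Z_I(\hat p_n)|\le(1+D)\lambda_I$, and $(1-\lambda_I)\,p_{n+1}(S_I')\le\hat p_n(S_I)$.

*Proof.* Apply Lemma 3.2 to $p=\hat p_n$, and take $y\in\operatorname{supp}p_{n+1}$. Some island has $\pi_y(S_i)\ge1/k$. By Lemma 3.2(b), $y$ is within $\sigma\sqrt{2\log k}\le\eta/2$ of its hull. The other islands then have total $\pi_y$-mass at most $k\kappa(\eta/2)$, so

$$|y-m_y(S_i)|\le Dk\kappa(\eta/2)\le\sigma^3.$$

A second use of Lemma 3.2(b) gives

$$\pi_y(S_j)\le\kappa(g_{ij}-\sigma^3)\le e^{D\sigma}\kappa(g_{ij})\qquad(y\in S_i',\ j\ne i).\tag{2}$$

Hence $|y-m_y(S_I)|\le D\lambda_I$ for $y\in S_I'$, which proves (a).

Lemma 3.2(c) now gives $u'\le u\tanh(uu'/4\sigma^2)+2D\lambda_I$. In particular $u'\le u+\sigma^3$. Substituting this back and using $1-\tanh x=2/(1+e^{2x})$ gives the inequality in (b). If $u\le\sigma$, we get $u'\le u'/4+2D\lambda_I$, so $u'\le\sigma^3$.

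For (c), draw $Y\sim p_{n+1}$ and $X\sim\pi_Y$. Then $X\sim\hat p_n$ and $Z_I(p_{n+1})=\mathbb E[(1,X)\mathbf 1_{Y\in S_I'}]$. By (2), given $Y$, the indicators of $Y\in S_I'$ and $X\in S_I$ differ with probability at most $\lambda_I$. Both claims follow. ∎

The sampling increments $Z_I(\hat p_n)-Z_I(p_n)$ are martingale differences with second moment at most $(1+D)^2/M$. Suppose a group is followed between two stopping times at most $N$ generations apart, with total leak at most $\Lambda$. By (c) and Doob's inequality,

$$\mathbb E\max_n\big|Z_I(p_n)-Z_I(p_{\rm start})\big|\le(1+D)\big(\Lambda+2\sqrt{N/M}\big).\tag{3}$$

**Lemma 4.4 (Islands shrink in place).** Fix $0<a<r<b$. Suppose all islands have diameter at most $a$ and all gaps are at least $b$. During the next $\lceil1/\kappa(r)\rceil$ generations, every leak is a negligible multiple of $\kappa(r)$, and every island stays within a negligible distance of its initial hull. Tight islands stay tight, and at the end all islands are tight.

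*Proof.* Choose $b'\in(r,b)$. While the gaps are at least $b'$, all leaks are $O(\kappa(b'))$. By Lemma 4.3(a) the total displacement is $O(\kappa(b')/\kappa(r))$, which is negligible. By induction the gaps remain at least $b'$ throughout.

By Lemma 4.3(b), a diameter in $[\sigma,a]$ falls by at least $\sigma\kappa(a)/4$ per generation. Once it is at most $\sigma$, the island becomes tight and stays so. This takes $O(1/(\sigma\kappa(a)))=o(1/\kappa(r))$ generations. ∎

### 4.2 A single merger

**Lemma 4.5.** Let $c_1,\dots,c_m$ be distinct points whose unique closest pair is $c_1,c_2$. Suppose that at time $0$ each island $S_i$ is nonempty, tight and within $o(1)$ of $c_i$. Put $\tau_*=\tau(g_{12})$, evaluated at time $0$. There is a stopping time $T=(1+o(1))\tau_*$ such that, whatever samples are drawn:

(a) For fixed $\varepsilon>0$ and all $n\le(1-\varepsilon)\tau_*$, each island is tight, lies within $o(1)$ of its point $c_i$, and has leak $O(\sigma^2/\tau_*)$.

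(b) Each of the groups $\{1,2\},\{3\},\dots,\{m\}$ has negligible total leak up to time $T$, and is a single tight island at time $T$.

Islands are allowed to become empty.

*Proof.* Let $\ell=|c_1-c_2|$. Choose $\eta\in(0,\ell/10)$ such that all other pairs are at least $\ell+3\eta$ apart. At time $n$, let $u_n=\operatorname{diam}(S_1\cup S_2)$ and $g_n=g_{12}$. Let $R$ be the first time that $u_n\le2\eta$. We call the leaks of the groups in (b) the *outer leaks*.

*Step 1: the other islands do not interfere.* We prove by induction that for $n\le R$:

- all islands are tight, and $u_n\le u_0$;
- $S_1\cup S_2$ lies within $\eta/4$ of the segment $[c_1,c_2]$;
- $S_i$ lies within $\eta/4$ of $c_i$ for $i\ge3$.

Assume this up to a time $n<R$. Then $S_1$ and $S_2$ are nonempty and $u_n-2\sigma^3\le g_n\le u_n$. Take any points of their two hulls, and let $s,s'$ be the projections of these points onto the segment. Then $|s-s'|\ge u_n-\eta/2-2\sigma^3$. For $i\ge3$,

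$$|c_i-s|\ge\ell+3\eta-\min_{j=1,2}|s-c_j|=3\eta+\max_{j=1,2}|s-c_j|\ge3\eta+|s-s'|,\tag{4}$$

and the same holds for $s'$. So $g_{1i}$ and $g_{2i}$ are at least $u_n+\eta$. So are the gaps among the other islands, since $u_n\le u_0=\ell+o(1)$.

Lemma 4.3 therefore applies, and each outer leak is at most $4k\kappa(\eta)\kappa(u_n)$. Its part (b) gives

$$u_n-u_{n+1}\ge(2-o(1))\,u_n\kappa(u_n).\tag{5}$$

Each outer leak is consequently at most $(2k/\eta)\kappa(\eta)(u_n-u_{n+1})$. These bounds telescope, so the outer leaks so far have a negligible sum. Lemma 4.3(a) and (b) close the induction.

*Step 2: the duration.* For $n<R$ and $y\in S_1'$, inequality (2) and the bound on the outer leaks give

$$|y-m_y(S_1)|\le u_n\pi_y(S_2)+D\lambda_{\{1,2\}}\le(1+o(1))\,g_n\kappa(g_n).$$

The same holds for $S_2'$. Thus, for $n+1<R$,

$$g_n-g_{n+1}\le(2+o(1))\,g_n\kappa(g_n).\tag{6}$$

Uniformly for $r\in[\eta,D]$ we have $\tau'(r)=(1+o(1))/(2r\kappa(r))$. Also, changing $r$ by $O(\sigma^3)$ changes $\tau(r)$ and $\tau'(r)$ by factors $1+o(1)$. Hence (5) and (6) give, for $n+1<R$,

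$$\tau(u_{n+1})\le\tau(u_n)-1+o(1),\qquad\tau(g_{n+1})\ge\tau(g_n)-1-o(1).$$

The first inequality yields $R\le(1+o(1))\tau_*$.

If $n<R$ and $n\le(1-\varepsilon)\tau_*$, the second yields $\tau(g_n)\ge\varepsilon\tau_*/2$, so $\kappa(g_n)=O(\sigma^2/\tau_*)$. Since $g_n$ is the smallest gap, all leaks are $O(\sigma^2/\tau_*)$. Over these generations the islands therefore move by $O(\sigma^2)$. This proves (a) if $R>(1-\varepsilon)\tau_*$.

Suppose instead that $R\le(1-\varepsilon)\tau_*$. At time $R$ the islands are still within $o(1)$ of their points, so $u_R\le2\eta$ forces $S_1$ or $S_2$ to be empty. All remaining gaps then exceed $\ell+2\eta$. Lemma 4.4 with $r=\ell+\eta$ proves the rest of (a).

*Step 3: finishing the merger.* From time $R$, treat $S_1\cup S_2$ as one island. Its diameter is at most $2\eta$, and by (4) all gaps exceed $\ell/2>5\eta$. Apply Lemma 4.4 with $(a,r,b)=(2\eta,3\eta,5\eta)$. All islands are tight at a time $T'=R+o(\tau_*)$, with negligible further leak.

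If all gaps at time $T'$ exceed $\ell+\eta$, put $T=\max(T',\lceil\tau_*\rceil)$. Lemma 4.4 with $r=\ell+\eta/2$ covers the wait. Otherwise put $T=T'$. In both cases (b) holds. The first case occurs whenever $R\le(1-\varepsilon)\tau_*$, so $T=(1+o(1))\tau_*$. ∎

The bounds (5) and (6) agree to first order, and neither involves the masses. This is why the weights can fluctuate without changing the time of a merger.

### 4.3 Extinction

When leaks are small compared with $1/M$, the islands behave like the bins of a histogram. The proof of the next lemma is in Appendix A.

**Lemma 4.6.** Fix $s>0$ and let $M\to\infty$ through finite values. Suppose that for $n\le sM$ the gaps stay bounded below and all leaks are uniformly $o(1/M)$. Suppose the initial masses converge to $W(0)$. Then at generation $\lfloor sM\rfloor$, the masses and the set of nonempty islands converge jointly in law to $W(s)$ and $\{i:W_i(s)>0\}$.

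### 4.4 The whole process

**Proof of Theorem 4.1.** Take the supports of the $\nu_i$ as islands. If $\rho=0$, put $T_0=0$. Otherwise choose $r>\rho$ smaller than both $h$ and the smallest gap, and put $T_0=\lceil1/\kappa(r)\rceil$. Then $T_0=o(\tau(\ell_1))$, and $T_0/M$ is negligible.

By Lemma 4.4, (3) and Markov's inequality, the following holds for $j=0$ with probability tending to one:

> $(\mathrm P_j)$ At time $T_j$ there is one tight island for each atom of $\mu_j$. Its mass and position agree with those of the atom up to $O(\sigma^3)$.

Here we use that a tight island lies within $\sigma^3$ of its barycentre, which is its first moment divided by its mass.

Suppose $(\mathrm P_{j-1})$ holds and $j\le J$. Apply Lemma 4.5 from time $T_{j-1}$ and put $T_j=T_{j-1}+T$. The smallest gap is $\ell_j+O(\sigma^3)$, so $\tau_*=(1+o(1))\tau(\ell_j)$. This proves (ii).

Since $\ell_j<h$, the ratio $\tau_*/M$ is negligible. Lemma 4.5(a) and (3) give (iii). By Lemma 4.5(b) and (3), with probability tending to one, the mass and first moment of the merging pair and of each other island change by at most $\sigma^3$. This gives $(\mathrm P_j)$, and hence (i). ∎

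**Proof of Theorem 4.2.** Call an atomic measure $\mu$ *regular* if every merger made by $\operatorname{Link}_h$ has a unique closest pair and height strictly below $h$.

*Claim.* Take any sequence of starting distributions made of tight nonempty islands, one for each atom of a regular $\mu$, whose positions and masses converge to those of the atoms. Then the law of $X_*$ converges to $\operatorname{Link}_h(\mu)$.

To prove this, repeat the induction above with errors $o(1)$ in place of $O(\sigma^3)$. It leads to tight islands that converge in probability to $\operatorname{Link}_h(\mu)$. A single tight island becomes a point mass in its own hull at the next generation, so we are done if only one remains.

Otherwise $h<\infty$, and the gaps exceed some $b>h$. Apply Lemma 4.4 with $r\in(h,b)$. For every fixed $s$, the islands stay in place for $sM$ generations with leaks $o(1/M)$. By Lemma 4.6, the probability that only island $i$ survives this period tends to $\mathbb P(W_i(s)=1)$. Letting $s\to\infty$ and using (W3) proves the claim.

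Part (i) follows from $(\mathrm P_J)$ and the claim, since in that case $\operatorname{Link}_h(\mu_J)=\mu_J$.

For part (ii), restart time at $T_J$, label the closest pair $c_1,c_2$, and apply Lemma 4.5. By $(\mathrm P_J)$ we have $\tau_*/M\to t$.

*The case $t=\infty$.* Lemma 4.5(a) keeps the islands in place, with leaks $o(1/M)$, for $\tau_*/2\gg M$ generations. Lemma 4.6 and (W3) give the limit $\mu_J$, as stated.

*The case $t=0$.* By Lemma 4.5(b) and (3), the islands at time $T$ converge in probability to $\mu_{J+1}$. This measure is regular by Assumption 2, so the claim applies.

*The case $0<t<\infty$.* Put $n_\varepsilon=\lfloor(1-\varepsilon)tM\rfloor$. By Lemma 4.5(a), up to time $n_\varepsilon$ the islands stay in place and their leaks are $O(\sigma^2/M)$. So Lemma 4.6 applies at time $n_\varepsilon$.

Let $I$ range over the groups $\{1,2\},\{3\},\dots,\{m\}$. By Lemma 4.5(b) and (3), the expected change of each $Z_I$ between $n_\varepsilon$ and $T$ is $O(\sqrt\varepsilon)+o(1)$. Letting $\sigma\to0$ and then $\varepsilon\to0$, we obtain the joint convergence in law

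$$Z_I(p_T)\ \Rightarrow\ \sum_{i\in I}W_i(t)\,(1,c_i).\tag{7}$$

An empty group stays empty. By Lemma 4.6 and (W2),

$$\liminf\mathbb P(I\text{ is empty at time }T)\ge\mathbb P\Big(\sum_{i\in I}W_i(t)=0\Big).\tag{8}$$

Use Skorokhod's theorem to make the convergence (7) almost sure. A group with positive limiting mass is then eventually nonempty. Together with (8), this shows that, with probability tending to one, the empty groups are exactly those with zero limiting mass. So the nonempty islands at time $T$ converge to the atoms of the measure $\mu'$ obtained from $\sum_iW_i(t)\delta_{c_i}$ by merging atoms $1$ and $2$ and discarding zero masses.

We check that $\mu'$ is almost surely regular. If $W_1(t)W_2(t)=0$, its atoms are all more than $h$ apart. Otherwise, every further merger of height at most $h$ involves the cluster containing $1$ and $2$, since the other atoms are more than $h$ apart.

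Condition on the set of survivors, and fix a set $I\supseteq\{1,2\}$ of them. By (W1), the centroid of $I$ has a density on the affine hull of $\{c_i:i\in I\}$. This hull has positive dimension, so each sphere $|x-c_j|=h$ is a null set in it. For distinct $j,j'\notin I$, the bisector of $c_j$ and $c_{j'}$ misses $c_1$ by Assumption 2, so it is a null set as well. Hence $\mu'$ is almost surely regular.

The claim holds for every convergent sequence of starting distributions. The Markov property at time $T$ and bounded convergence now give the limit $\mathbb E[\operatorname{Link}_h(\mu')]$, which is the stated law. ∎

### 4.5 Data without separated modes

The scale $\sigma\sqrt{2\log n}$ also appears without Assumptions 1–3.

**Proposition 4.7.** Let $p_0$ be any compactly supported law, with total variance $V$, and let $\sigma$ and $M$ be arbitrary. Let $Y_n,Y_n'$ be independent draws from $p_n$. For $r>3\delta>0$,

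$$\sum_{n\ge1}\mathbb P\big(2\delta\le|Y_n-Y_n'|\le r-\delta\big)\le\frac{2V}{\delta^2}\,e^{r^2/2\sigma^2}.$$

*Proof.* Given $\hat p_n$, draw independent $Y,Y'\sim p_{n+1}$ and then $X\sim\pi_Y$. Let $\Delta_n=\mathbb E|X-Y|^2$. By Lemma 3.2(a), $\Delta_n=\operatorname{Var}\hat p_n-\operatorname{Var}p_{n+1}$. Sampling does not increase the expected variance, so $\sum_n\mathbb E\Delta_n\le V$.

Since $f_q\le1$, we also have $\Delta_n\ge\mathbb E\big[|X-Y'|^2\kappa(|X-Y'|)\big]$. If $2\delta\le|Y-Y'|\le r-\delta$, then either $|X-Y|>\delta$ or $\delta\le|X-Y'|\le r$. Each of these events has probability at most $\Delta_n/(\delta^2\kappa(r))$. ∎

So over a period much longer than $Ve^{r^2/2\sigma^2}/\delta^2$, two outputs of a typical generation are either within $2\delta$ or more than $r-\delta$ apart. This controls mass only, so it does not give the separation of supports required by Assumption 1.

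The section can be summarised as follows.

> *For an ideal VAE with small $\sigma$ and separated modes in general position, recursive training performs hierarchical clustering. The closest modes blend until all gaps exceed $\sigma\sqrt{2\log M}$. The remaining clusters then die out until one is left.*

## 5 Evaluation on examples

We evaluate the limits in two cases; no simulations are involved. The risk used in [1] is the expected squared Wasserstein-2 distance from $p_0$. For the final model it equals $V+\mathbb E|X_*-\bar x|^2$, where $\bar x$ is the mean of $p_0$.

**Three modes.** Let $p_0$ be uniform on $\{0,1,3\}$. The merger heights are $1$ and $5/2$.

| Regime | Limiting final output | Limiting risk |
|---|---|---|
| $h<1$ | $0$, $1$ or $3$, equally likely | $28/9$ |
| $1<h<5/2$ | $1/2$ with probability $2/3$, otherwise $3$ | $53/18$ |
| $h>5/2$ | $4/3$ | $14/9$ |

The first row is the histogram law of [1]. The last is collapse to the mean.

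**Two modes.** Let $p_0=w_1\delta_{c_1}+w_2\delta_{c_2}$ and $\ell=|c_1-c_2|$. If $\sigma\to0$, $M\to\infty$ and $\tau(\ell)/M\to t$, then

$$X_*\ \Rightarrow\ W_1(t)\,c_1+W_2(t)\,c_2.$$

For $0<t<\infty$ this law has atoms at the two data points, which come from extinction. It also has a density on the segment between them, which comes from entanglement. Since $A(w_1w_2)=-w_1w_2$, we have $\operatorname{Var}W_1(t)=(1-e^{-t})w_1w_2$. The risk therefore tends to $(2-e^{-t})V$.

## 6 Discussion and Conclusion

In our setting the sample size determines what the model collapses to. In the three-mode example, more samples halve the final risk, but they also replace a real data point by a blend that never occurred. Wasserstein risk alone does not reveal this change. Entanglement is also abrupt: by Theorem 4.1(iii), the model looks unchanged for all but a vanishing fraction of the wait before a merger.

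The results concern an idealised learner as $\sigma\to0$. We have not treated restricted encoders, learned decoder variance, added observation noise, or mixing with real data. Nor do we claim to predict how quickly a trained network blends its modes, since its approximation errors are absent from our model. Our theorems show that entanglement occurs without such errors, and that it then follows the geometry of the data in a determined order.

## A Appendix

### A.1 Proof of Lemma 4.6

*Convergence of the masses.* This is the usual diffusion approximation. Let $w^{(n)}$ be the vector of island masses. By Lemma 4.3(c), $w^{(n+1)}$ differs by $o(1/M)$ from the proportions in a multinomial sample of size $M$ drawn from $w^{(n)}$. For every polynomial $P$, Taylor's formula gives

$$\mathbb EP(w^{(n+1)})=\mathbb E\big[(P+AP/M)(w^{(n)})\big]+o(1/M).$$

The operator $A$ preserves the finite-dimensional space of polynomials of at most a given degree. Iterating, $\mathbb EP(w^{(\lfloor sM\rfloor)})\to(e^{sA}P)(W(0))=\mathbb EP(W(s))$. The simplex is compact, so the masses converge in law. The same holds at every earlier time.

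*Light islands die quickly.* Fix an island, and let $v_n$ be its mass under $\hat p_n$. Suppose $0<v_n\le1/100$, so that also $v_n\ge1/M$. By Lemma 4.3(c), given the past, $Mv_{n+1}$ is stochastically dominated by $B\sim\mathrm{Bin}(M,\theta)$ with $\theta=(1+1/M)v_n$.

For $x\ge0$, Taylor's formula gives

$$\sqrt x\le1+\frac{x-1}2-\frac{(x-1)^2}8+\frac{(x-1)^3}{16}.$$

Take $x=B/(M\theta)$. Its variance is $(1-\theta)/(M\theta)$. Its third central moment is no larger than this, because $M\theta\ge1$. Hence, for $M\ge5$,

$$\mathbb E\big[\sqrt{v_{n+1}}\mid\text{past}\big]\le\sqrt\theta-\frac{1-\theta}{16M\sqrt\theta}\le\sqrt{v_n}-\frac1{2M}.$$

Now start from island mass below $\delta$. By optional stopping, $v_n$ leaves $(0,1/100]$ in expected time at most $2M\sqrt\delta$. It leaves upwards with probability at most $10\sqrt\delta$. If it reaches $0$, the island has mass zero in the next generation. It is then empty, because an island is a relatively open subset of the support.

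*Convergence of the set of survivors.* Let $0<s'<s$. At generation $\lfloor s'M\rfloor$, island $i$ has mass below $\delta$ with probability at least $\mathbb P(W_i(s')=0)-o(1)$. By the previous paragraph and Markov's inequality,

$$\liminf\mathbb P\big(S_i\text{ is empty at time }\lfloor sM\rfloor\big)\ge\mathbb P(W_i(s')=0)-10\sqrt\delta-\frac{2\sqrt\delta}{s-s'}.$$

Let $\delta\to0$ and then $s'\uparrow s$. By (W2), the lower limit is at least $\mathbb P(W_i(s)=0)$.

Finally, realise the convergence of the masses almost surely. The event that $S_i$ is empty while $W_i(s)>0$ has probability tending to zero. By the bound just proved, so does the event that $S_i$ is nonempty while $W_i(s)=0$. This is the required joint convergence. ∎
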